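# ON THE GENERIC COINCIDENCE OF THE TWO TYPES OF APPROXIMATE SOLUTIONS OF MULTIVALUED QUASIEQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Anh and Khanh defined two types of ε-solutions for six multivalued quasiequilibrium problems, and showed that the types can differ in infinite dimensions. We ask whether they differ for typical data. Suppose that the image space is reflexive and the ordering set is convex, or that the image space is uniformly smooth and has the Kadec–Klee property. Then the types coincide, for all tolerances and parameters at once, for a generic continuous objective on a σ-compact domain and for a generic $C^1$ objective on a cube. The reason is that a generic $C^1$ surface consists entirely of points having nearest points in the relevant closed set. Two counterexamples, with single-valued objectives on cubes of large dimension, show the limits of this result. The class $C^1$ cannot be replaced by any $C^{1,\alpha}$, even for a convex cone in Hilbert space. Uniform smoothness cannot be replaced by Fréchet smoothness together with uniform convexity.

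Keywords: ε-solutions; Quasiequilibrium problems; Nearest points; Generic $C^1$ surfaces; Kadec–Klee property; Upper semicontinuity

## 1. INTRODUCTION AND PRELIMINARIES

A vector constraint $y\in A$ can be relaxed by asking that $y$ be at distance at most $\varepsilon$ from $A$, or by asking that a correction of size at most $\varepsilon$ bring $y$ into $A$. Anh and Khanh [1] call the resulting approximate solutions of type 1 and of type 2. They separate the two types by an ordering set in $l^\infty$, and they prove upper semicontinuity only for type 1. This suggests the following question: with the space and the ordering set fixed, does an arbitrarily small change of the objective remove the difference?

The difference comes from points without a nearest point in $A$, and such points are known to be rare.

- They form a meagre set in uniformly convex spaces (Stechkin [14]) and, more generally, in reflexive Kadec–Klee spaces (Lau [9]). No larger class of spaces has this property (Konyagin [7]).
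- They form a meagre set in every reflexive space when $Y\setminus A$ is convex (Borwein and Fitzpatrick [3]).
- They form a σ-porous set in uniformly convex spaces [5]. See [4] for a survey.

On the other hand, nearest points need not exist almost everywhere in $l^2$, as Duda [6] deduced from a construction of Matoušek and Matoušková [11].

These results do not answer the question, because the *whole range* of the objective must miss the exceptional set. The closest result we know is due to Lindenstrauss and Preiss [10]: on a space with separable dual, a continuous convex function is Fréchet differentiable at almost every point of a typical surface. In separable Hilbert space this gives nearest points at almost every point of a typical surface. Differentiability cannot give more, since a curve may be forced to cross the set of points with several nearest points. We remove the exceptional set altogether. We also show that the hypotheses of Stechkin and Lau are not enough for this.

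Throughout, $X,\Lambda,M,N$ are Hausdorff spaces and $Y$ is a real Banach space. We are given $K:X\times\Lambda\to2^X$, $G:X\times N\to 2^X$, an objective $F:X\times X\times M\to2^Y$, and a closed ordering set $C\ne Y$ with nonempty interior. Put
$$A=Y\setminus-\mathrm{int}\,C,\qquad d(y)=\mathrm{dist}(y,A),$$
$$A_1^\varepsilon=\{y: d(y)\le\varepsilon\},\qquad A_2^\varepsilon=A+\{y:\|y\|\le\varepsilon\}.$$

**Definition 1.1** ([1]) Let $k\in\{1,2\}$ and $\varepsilon\ge0$. For $i=1,2,3$, the set $S_i^{\varepsilon k}(\lambda,\mu,\eta)$ consists of the points $x\in\mathrm{cl}K(x,\lambda)$ such that
$$F(x^*,y,\mu)\cap A_k^\varepsilon\ne\emptyset$$
holds with the following quantifiers:

- $i=1$: $\forall y\in K(x,\lambda)$, $\exists x^*\in G(x,\eta)$;
- $i=2$: $\exists x^*\in G(x,\eta)$, $\forall y\in K(x,\lambda)$;
- $i=3$: $\forall y\in K(x,\lambda)$, $\forall x^*\in G(x,\eta)$.

The sets with $i=4,5,6$ are defined in the same order by the relation $F(x^*,y,\mu)\subseteq A_k^\varepsilon$.

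**Remark 1.1**

(a) We have $A_2^\varepsilon\subseteq A_1^\varepsilon$. A point $y$ lies in $A_1^\varepsilon\setminus A_2^\varepsilon$ exactly when $d(y)=\varepsilon$ and $y$ has no nearest point in $A$.

(b) By the *test problem* of a map $\gamma:M\to Y$ we mean the problem with $X=\{x_0\}$, $K\equiv G\equiv X$ and $F(x_0,x_0,\mu)=\{\gamma(\mu)\}$. Its six variants agree. Its two types differ for some $(\varepsilon,\mu)$ exactly when some value of $\gamma$ has no nearest point in $A$.

(c) Every set $A$ with $\emptyset\neq A=\mathrm{cl}\,\mathrm{int}A\ne Y$ comes from an ordering set, namely $C=-\mathrm{cl}(Y\setminus A)$, as in [1, Example 1.2].

The space $Y$ has the *Kadec–Klee property* if weak and norm convergence of sequences agree on its unit sphere. It is *uniformly smooth* if the convex function
$$\rho_Y(t)=\sup\{\tfrac12(\|v+w\|+\|v-w\|)-1:\ \|v\|=1,\ \|w\|\le t\}$$
is $o(t)$ as $t\to0$. Uniformly smooth spaces are reflexive. We use two alternative hypotheses:

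**(H1)** $Y$ is reflexive and $Y\setminus A$ is convex.

**(H2)** $Y$ is uniformly smooth and has the Kadec–Klee property.

Hypothesis (H1) holds for every convex $C$ in a reflexive space. Hypothesis (H2) holds in Hilbert spaces and in $L^p$, $1<p<\infty$, with no condition on $C$. A property is *generic* if it holds on a dense $G_\delta$ set.

Section 2 proves the theorem on nearest points, and Section 3 derives the coincidence of the solution sets. Section 4 contains the two counterexamples. Section 5 gives applications.

## 2. NEAREST POINTS ALONG GENERIC SURFACES

In this section $A$ is any nonempty closed proper subset of $Y$ for which (H1) or (H2) holds. Let $\Omega=Y\setminus A$, and let $B^*$ be the closed unit ball of $Y^*$ with its compact weak topology. Put $\rho=0$ under (H1) and $\rho=\rho_Y$ under (H2). For $x\in\Omega$, let $T(x)$ be the set of $p\in B^*$ such that
$$d(y)\le d(x)-\langle p,y-x\rangle+2d(x)\,\rho\big(\|y-x\|/d(x)\big)\qquad\forall y\in\Omega. \tag{1}$$

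**Lemma 2.1** *The values of $T$ are nonempty, and its graph is closed in $\Omega\times B^*$. For each $\beta>0$ there is a nondecreasing function $\omega(t)=o(t)$ such that*
$$\langle p-p',x-x'\rangle\ge-\omega(\|x-x'\|) \tag{2}$$
*whenever $p\in T(x)$, $p'\in T(x')$ and $d(x),d(x')\ge\beta/2$.*

*Proof* Under (H1), $d$ is concave on $\Omega$, because a convex combination of balls contained in $\Omega$ is contained in $\Omega$. So $T(x)$ is the subdifferential of the 1-Lipschitz convex function $-d$, and is nonempty.

Under (H2), if $\|p\|=1$ and $\langle p,z\rangle=\|z\|>0$, then
$$\|z-w\|\le\|z\|-\langle p,w\rangle+2\|z\|\rho(\|w\|/\|z\|).$$
Take $w=y-x$ and $z=a_m-x$, where $a_m\in A$ and $\|a_m-x\|\to d(x)$. Any weak cluster point of the corresponding functionals satisfies (1).

Closedness of the graph follows from (1). Adding (1) for $(x,p)$ and $(x',p')$, and using the convexity of $\rho$, gives (2) with $\omega(t)=2\beta\rho(2t/\beta)$. ∎

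For $0<\beta\le1$, let $R_\beta$ be the set of $(x,p)\in Y\times B^*$ with $d(x)\ge\beta$ such that, for every finite-dimensional subspace $V\subseteq Y^*$,
$$(x,p)\in\mathrm{cl}\{(x',p')\in\mathrm{graph}\,T:\ \mathrm{dist}(p',V)>\beta\}.$$
Then $R_\beta$ is closed and lies in the graph of $T$. Its projection $Z_\beta$ to $Y$ is closed, since $B^*$ is compact. Put $Z=\bigcup_mZ_{1/m}$.

**Lemma 2.2** *Every $x\notin Z$ has a nearest point in $A$.*

*Proof* We may assume $d=d(x)>0$. Take $t_m\to0$ with $0<t_m<d$, and $a_m\in A$ with $\|a_m-x\|\le d+t_m^2$. Put $v_m=(a_m-x)/\|a_m-x\|$ and $x_m=x+t_mv_m$, and choose $p_m\in T(x_m)$. Since $d(x_m)\le d-t_m+t_m^2$, inequality (1) at $x_m$ with $y=x$ gives $\langle p_m,v_m\rangle\to1$.

Suppose $\{p_m\}$ is not relatively norm compact. Then a subsequence has mutual distances greater than $3\beta$, for some $\beta=1/l\le d$. Only finitely many of its terms lie within $\beta$ of a given finite-dimensional subspace. So a weak cluster point $p$ satisfies $(x,p)\in R_\beta$, contrary to $x\notin Z$.

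We may therefore assume that $p_m\to p\in T(x)$ in norm and $v_m\to v$ weakly. Then $\langle p,v\rangle=1$ and $\|v\|=1$. Under (H2), $v_m\to v$ in norm, so $x+dv=\lim a_m\in A$. Under (H1), inequality (1) gives $d(x+tv)\le d-t$ for $0<t<d$, so again $x+dv\in A$. ∎

The next lemma is the standard argument with minimal upper semicontinuous maps; see [12, Chapter 7].

**Lemma 2.3** *Let $\mathcal U$ be a nonempty metric space and $W=(B^*)^{k+1}$. Let $\Gamma\subseteq\mathcal U\times W$ be closed and project onto $\mathcal U$. For each $\tau>0$ there are a nonempty open $\mathcal V\subseteq\mathcal U$ and $\bar p\in W$ such that every $\gamma\in\mathcal V$ admits $(\gamma,p)\in\Gamma$ with $\max_i\|p_i-\bar p_i\|\le\tau$.*

*Proof* By Zorn's lemma and the compactness of $W$, we may assume $\Gamma$ minimal among closed sets projecting onto $\mathcal U$. Let $W_0$ be its projection to $W$. Every nonempty bounded subset of a reflexive space has nonempty relatively weakly open subsets of arbitrarily small diameter [12, Theorem 2.32]. So there is an open $O\subseteq W$ such that $O\cap W_0$ is nonempty and has diameter at most $\tau$.

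The projection of $\Gamma\setminus(\mathcal U\times O)$ to $\mathcal U$ is closed, and by minimality it is not all of $\mathcal U$. Let $\mathcal V$ be its complement, and take $\bar p\in O\cap W_0$. ∎

**Theorem 2.1** *Assume* (H1) *or* (H2), *and let $Q\subseteq\mathbb R^n$ be a compact cube. For each $\beta\in(0,1]$, the maps $\gamma$ with $\gamma(Q)\cap Z_\beta=\emptyset$ form an open dense subset of $C^1(Q,Y)$. Consequently, for a generic $\gamma\in C^1(Q,Y)$, every point of $\gamma(Q)$ has a nearest point in $A$.*

Perturbing a surface by small bumps is an idea used in [10]. Steps 1 and 2 below make it work at the points where the distance function has a kink along the surface.

*Proof* Openness is clear, and the last assertion follows from the first by Lemma 2.2 and Baire's theorem. We prove density. The norm of $\gamma$ is $\max(\sup\|\gamma\|,\sup\|D\gamma\|)$, and $|\cdot|$ is the Euclidean norm.

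*Step 1: localization.* For $k\ge0$ and $\delta>0$, call $(s,p_0,\dots,p_k)$ a *$(k,\delta)$-frame* of $\gamma$ if $s\in Q$, $(\gamma(s),p_0)\in R_\beta$, all $p_i$ lie in $T(\gamma(s))$, and
$$\Big|\sum_{i=1}^kc_i\,(p_i-p_0)\circ D\gamma(s)\Big|\ge\delta\sum_{i=1}^k|c_i|\qquad\forall c\in\mathbb R^k. \tag{3}$$
These conditions define a closed subset of $C^1(Q,Y)\times Q\times(B^*)^{k+1}$. Hence the set $\mathcal N_{k,\delta}$ of maps having a $(k,\delta)$-frame is closed. It is empty for $k>n$. For $k=0$ it is the set of maps whose range meets $Z_\beta$.

Suppose that density fails. Let $k$ be the largest integer for which some $\mathcal N_{k,2\delta}$ has nonempty interior. Choose an open ball $\mathcal U\subseteq\mathcal N_{k,2\delta}$ of radius at most $\delta/4$, and let $L>0$ bound $\|D\gamma\|$ on $\mathcal U$. Put
$$\nu=2^n,\qquad \tau=\min\{\delta/(4L),\ \beta/(20\nu)\}.$$
Lemma 2.3 gives a nonempty open $\mathcal V\subseteq\mathcal U$ and $\bar p_0,\dots,\bar p_k$ such that each $\gamma\in\mathcal V$ has a $(k,2\delta)$-frame with
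$$\|p_i-\bar p_i\|\le\tau,\qquad i=0,\dots,k. \tag{4}$$
By the maximality of $k$ and Baire's theorem, we can fix $\gamma_0\in\mathcal V$ having no $(k+1,\delta')$-frame for any $\delta'>0$.

Let $Y_0=\bigcap_i\ker\bar p_i$. Functionals satisfying (4) have norm at most $\tau$ on $Y_0$. For $t>0$, call $(s,v,p_0,\dots,p_k)$ a *$t$-candidate* if:

- $s\in Q$, $v\in Y_0$ and $\|v\|\le\nu t$;
- for $x=\gamma_0(s)+v$, we have $(x,p_0)\in R_\beta$ and all $p_i\in T(x)$;
- (4) holds, and (3) holds with $D\gamma_0(s)$ in place of $D\gamma(s)$.

*Step 2: comparison of candidates.* Fix $R>0$. We claim that, for all small $t$, any two $t$-candidates with $|s-s'|\le Rt$ satisfy
$$|\langle p_0-p_0',\gamma_0(s)-\gamma_0(s')\rangle|\le5\tau\nu t. \tag{5}$$

Suppose not, and take violating pairs with $t_m\to0$. Passing to a subsequence, assume that $s_m,s_m'\to s$, that $(s_m-s_m')/t_m\to h$, and that the functionals converge weakly to $p_i$ and $p_i'$. Put $q_i=p_i\circ D\gamma_0(s)$ and $q_i'=p_i'\circ D\gamma_0(s)$. Then
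$$|\langle q_0-q_0',h\rangle|\ge5\tau\nu .$$

The tuple $(s,p_0,\dots,p_k)$ is a $(k,\delta)$-frame of $\gamma_0$, and $p_j'\in T(\gamma_0(s))$. Each $q_j'$ lies in the affine hull of $q_0,\dots,q_k$, since otherwise adjoining $p_j'$ would give a $(k+1,\delta')$-frame. Moreover $|q_j-q_j'|\le2\tau L\le\delta/2$. By (3), therefore,
$$q_j-q_j'=\sum_{i=1}^k c_i(q_i-q_0)\quad\text{with}\quad\sum|c_i|\le\tfrac12 .$$
Writing $\Delta=\max_{i,j}|\langle q_i-q_j,h\rangle|$, we obtain
$$|\langle q_j-q_j',h\rangle|\le\Delta/2\qquad\text{for all } j. \tag{6}$$

Apply (2) to the $i$-th functional of the first candidate and the $j$-th functional of the second. The term $v_m-v_m'$ contributes at most $4\tau\nu t_m$ in absolute value. Dividing by $t_m$ and passing to the limit gives $\langle q_i-q_j',h\rangle\ge-4\tau\nu$. By (6),
$$\langle q_i-q_j,h\rangle\ge-4\tau\nu-\Delta/2\qquad\text{for all } i,j.$$
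Hence $\Delta\le8\tau\nu$. Now (6) gives $|\langle q_0-q_0',h\rangle|\le4\tau\nu$, a contradiction.

*Step 3: the perturbation.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ which equals 1 on $[-\frac12,\frac12]^n$ and is supported in $(-1,1)^n$. Cover $\mathbb R^n$ by the cells $\ell(z+[-\frac12,\frac12]^n)$, $z\in\mathbb Z^n$, where $\ell=Rt/\sqrt n$. To each cell attach the function $\chi(\cdot/\ell-z)$. The cells have diameter $Rt$, and each point lies in at most $\nu$ supports.

For distinct cells with functions $\chi_j$, and any unit vectors $u_j$, the map $t\sum\chi_ju_j$ has $C^1$ norm at most
$$\max\{\nu t,\ \nu\sqrt n\,\|\nabla\chi\|_\infty/R\}.$$
Choose first $R$ large and then $t$ small, so that every such map added to $\gamma_0$ gives an element of $\mathcal V$, the estimate (5) holds, and
$$\tau t\le\beta/2,\qquad\omega((LR+2\nu+1)t)\le\tau t .$$

Number $1,\dots,m$ the cells that contain the first entry of some $t$-candidate. For the $j$-th cell choose such a candidate $(s^j,v^j,p^j_0,\dots,p_k^j)$, and put $x^j=\gamma_0(s^j)+v^j$. We choose recursively $(y_j,g_j)\in\mathrm{graph}\,T$ and unit vectors $u_j\in Y_0$ such that:

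(a) $\|y_j-x^j\|\le\tau t$;

(b) $|\langle g_j-p_0^j,w\rangle|\le\tau t$ for all $w\in(\gamma_0(Q)-x^j)\cup\{tu_1,\dots,tu_{j-1}\}$;

(c) $\langle g_j,u_j\rangle>\beta$, and $\langle g_i,u_j\rangle=0$ for $i<j$.

The set in (b) is norm compact, so (a) and (b) describe a neighborhood of $(x^j,p_0^j)\in R_\beta$. This neighborhood contains a point $(y_j,g_j)$ of the graph of $T$ with $g_j$ at distance greater than $\beta$ from $\mathrm{span}\{\bar p_0,\dots,\bar p_k,g_1,\dots,g_{j-1}\}$. That distance is the norm of $g_j$ on the common kernel of these functionals, which yields $u_j$.

*Step 4: the contradiction.* The map $\gamma=\gamma_0+t\sum_j\chi_ju_j$ lies in $\mathcal V$, so it has a $(k,2\delta)$-frame $(s,p_0,\dots,p_k)$ satisfying (4). Put $x=\gamma(s)$ and $v=x-\gamma_0(s)$. Since $\|D\gamma-D\gamma_0\|\le\delta/2$, the tuple $(s,v,p_0,\dots,p_k)$ is a $t$-candidate. Thus $s$ lies in a numbered cell $j$, so $\chi_j(s)=1$ and $|s-s^j|\le Rt$.

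Write $x-y_j=(\gamma_0(s)-x^j)+v+(x^j-y_j)$. By (5), (4) and (b),
$$\langle p_0-g_j,\gamma_0(s)-x^j\rangle\le5\tau\nu t+2\tau\nu t+\tau t .$$
By (4) and (b), $|\langle g_j,u_i\rangle|\le2\tau$ for $i<j$. Together with (c), this gives
$$\langle p_0-g_j,v\rangle\le\tau\nu t-\beta t+2\tau\nu t .$$
By (a), $\langle p_0-g_j,x^j-y_j\rangle\le2\tau t$. Adding the three estimates,
$$\langle p_0-g_j,x-y_j\rangle\le-\beta t+(10\nu+3)\tau t .$$
But $\|x-y_j\|\le(LR+2\nu+1)t$ and $d(y_j)\ge\beta/2$, so by (2) the left side is at least $-\tau t$. Hence $\beta\le(10\nu+4)\tau<\beta$, which is absurd. ∎

**Corollary 2.1** *Assume* (H1) *or* (H2). *For each compact $D\subseteq Y$, $\beta\in(0,1]$ and $r>0$, there is a continuous $h:Y\to Y$ with $\sup_y\|h(y)-y\|\le r$ and $h(D)\cap Z_\beta=\emptyset$.*

*Proof* A partition of unity gives a continuous map $\pi$ from $D$ into a cube $Q$ of a finite-dimensional subspace, with $\|\pi(y)-y\|\le r/2$. By Theorem 2.1, some $\gamma:Q\to Y\setminus Z_\beta$ is continuous and within $r/2$ of the inclusion. Put $h=\gamma\circ\pi$ on $D$. By Dugundji's theorem, $h-\mathrm{id}$ extends continuously to $Y$ with values in the ball of radius $r$. ∎

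## 3. GENERIC COINCIDENCE OF THE ε-SOLUTION SETS

We return to $A=Y\setminus-\mathrm{int}\,C$. Call an objective $F$ *regular* if
$$S_i^{\varepsilon1}(\lambda,\mu,\eta)=S_i^{\varepsilon2}(\lambda,\mu,\eta)$$
for all $i=1,\dots,6$, all $\varepsilon\ge0$, all $K$ and $G$, and all $(\lambda,\mu,\eta)$.

**Theorem 3.1** *Assume* (H1) *or* (H2).

(i) *Let $X$ and $M$ be σ-compact. Let $\mathcal F$ be the space of Hausdorff continuous objectives with nonempty compact values, or the space of continuous single-valued objectives, with the topology of uniform convergence. Then a generic $F\in\mathcal F$ is regular.*

(ii) *Let $X$, $M$ and $\Theta$ be finite-dimensional compact cubes, possibly points. Then for a generic $f\in C^1(X\times X\times M\times\Theta,Y)$ the objective $F(x,y,\mu)=\{f(x,y,\mu,\theta):\theta\in\Theta\}$ is regular.*

*Proof* By Lemma 2.2 and Remark 1.1(a), $F$ is regular whenever its values miss $Z$. So (ii) follows from Theorem 2.1. If the domain is a single point, use Corollary 2.1 instead.

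For (i), note that $\mathcal F$ is completely metrizable. Write $X\times X\times M=\bigcup_lP_l$ with $P_l$ compact. Each set $F(P_l)$ is compact, so $\{F:F(P_l)\cap Z_{1/m}=\emptyset\}$ is open. It is also dense: replace $F$ by $h\circ F$, with $h$ given by Corollary 2.1 for $D=F(P_l)$. Now intersect over $l$ and $m$. ∎

Reflexivity and the Kadec–Klee property are necessary, for classical reasons.

**Example 3.1** If $Y$ is not reflexive, James's theorem gives a functional $p$ that does not attain its norm. For $C=\{p\ge0\}$, no point of the open set $Y\setminus A$ has a nearest point.

**Example 3.2** (after Konyagin [7]; see also [3]) Suppose $Y$ lacks the Kadec–Klee property. Take unit vectors $v_m$, with mutual distances at least $3r>0$, converging weakly to a unit vector $v$. Take $p$ with $\|p\|=\langle p,v\rangle=1$. For large $m_0$ the set
$$A=\bigcup_{m\ge m_0}\{y:\|y-v_m\|\le r,\ \langle p,y\rangle\ge1+1/m\}$$
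is of the kind described in Remark 1.1(c).

Let $\|x\|<r/2$. Every point of $A$ is at distance greater than $1-\langle p,x\rangle$ from $x$. Put $c_m=(1+1/m-\langle p,x\rangle)/\langle p,v_m\rangle$. Then $c_m\to1-\langle p,x\rangle$, and $x+c_mv_m\in A$ for large $m$. So $x$ has no nearest point.

In both examples an open set of test problems is not regular. Thus the conclusion of Theorem 3.1 holds for all convex $C$ *if and only if* $Y$ is reflexive. For uniformly smooth $Y$, it holds for all $C$ *if and only if* $Y$ has the Kadec–Klee property.

## 4. SHARPNESS OF THE SMOOTHNESS ASSUMPTIONS

We first show that the $C^1$ topology cannot be strengthened in the Hölder scale. Sets that are hard to avoid by translates of a cube appear in [11]. Here the perturbations are nonlinear.

**Theorem 4.1** *Let $0<\alpha\le1$. There are a closed convex ordering cone $C$ in a separable Hilbert space $Y$, a cube $Q\subseteq\mathbb R^n$ and an affine $\gamma_0:Q\to Y$ with the following property. Every $\gamma$ in some $C^{1,\alpha}$-neighborhood of $\gamma_0$ has a value $\gamma(\mu)$ without a nearest point in $A$. Moreover, for the test problem of $\gamma$ and $\varepsilon=d(\gamma(\mu))$, the maps $S_i^{\varepsilon2}$ are neither upper semicontinuous nor closed at $\mu$.*

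*Proof* Put $r=3^{-1/\alpha}$ and $\theta=r^{1+\alpha}=r/3$. Choose $n$ with
$$(2+\sqrt n)\,2^{-n/2}\le\theta/2. \tag{7}$$

*Step 1: a convex function.* Consider the Cantor construction in $[0,1]$ that keeps, from each interval, the two end subintervals of relative length $r$. Let $\sigma$ be the increasing homeomorphism of $[0,1]$ that carries these intervals to those of the middle-thirds construction and is affine on the gaps. Put
$$\varphi(s)=\sum_{i=1}^n\int_0^{s_i}\sigma(t)\,dt,\qquad s\in[0,1]^n .$$

Let $\mathcal T$ be the set of *cells*, that is, products of $n$ Cantor intervals of the same level. A cell of level $m$ has side $r^m$ and $2^n$ children. For a cell $I$ of level $|I|$, with lowest corner $s_I$, put
$$\ell_I(s)=\varphi(s_I)+\langle\nabla\varphi(s_I),s-s_I\rangle-\theta^{|I|}.$$

Let $J_0\supset J_1\supset\cdots$ be cells with $|J_m|=m$ and intersection $\{s\}$. If $m$ is the largest index with $I\subseteq J_m$, then
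$$\varphi(s)-\ell_I(s)\ge\theta^m/18. \tag{8}$$
This is clear for $I=J_m$. Otherwise, in some coordinate, $s$ and $s_I$ are separated by a gap of length at least $r^m/3$, across which $\sigma$ increases linearly by $3^{-m-1}$. Integrating over that gap gives (8). Also $\ell_{J_m}(s)\to\varphi(s)$.

*Step 2: the cone.* Let $Y=\mathbb R\oplus\mathbb R^n\oplus l^2(\mathcal T)$. Define $q_I\in\mathbb R^{1+n}$ by
$$\langle q_I,(1,s)\rangle=c\,(n+2-s_1-\ell_I(s)),$$
where $c>0$ is so small that $|q_I|\le1/2$ for all $I$. The unit vectors $p_I=(q_I,\sqrt{1-|q_I|^2}\,e_I)$ have mutual distances at least 1. Put
$$H(x)=\inf_I\langle p_I,x\rangle,\qquad C=-\{H\ge0\}.$$
Then $A=\{H\le0\}$ and $d=\max(H,0)$. The cone $C$ has nonempty interior, since $H(1,0,0)\ge c$.

If $H(x)>0$ and $x$ has a nearest point, then the infimum defining $H(x)$ is attained. Indeed, write the nearest point as $x-H(x)v$ with $\|v\|=1$. Since it lies in $A$, there are cells $I_m$ with $\langle p_{I_m},x\rangle\to H(x)$ and $\langle p_{I_m},v\rangle\to1$. Hence $p_{I_m}\to v$, and so $I_m$ is eventually constant.

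*Step 3: choice of a point.* Let $Q=[-1,2]^n$ and $\gamma_0(s)=(1,s,0)$. Let $\gamma=(\xi,\zeta,w)$ be $C^{1,\alpha}$-close to $\gamma_0$. Then $\Psi=\zeta/\xi$ is close to the identity and has a $C^{1,\alpha}$ inverse $[0,1]^n\to\mathrm{int}\,Q$ of bounded norm. The point $\gamma(\Psi^{-1}(s))$ is a positive multiple of $(1,s,y(s))$, where $y=(w/\xi)\circ\Psi^{-1}$. By shrinking the neighborhood we may assume that $y$, $Dy$ and the α-Hölder constant of $Dy$ are bounded by any prescribed $\kappa>0$. We measure $Dy$ in the Hilbert–Schmidt norm.

Let $P_J$ be the projection onto the coordinates $I\subseteq J$. For $|J|=m$ put
$$e(J)^2=\|P_Jy(s_J)\|^2+r^{2m}\|P_JDy(s_J)\|^2 .$$
The projections of the $2^n$ children of $J$ are mutually orthogonal. So some child $J'$ satisfies
$$\|P_{J'}y(s_J)\|^2+r^{2m}\|P_{J'}Dy(s_J)\|^2\le2^{-n}e(J)^2 .$$
On $J$, the first-order Taylor remainder of $y$ at $s_J$ and the quantity $r^m\|Dy-Dy(s_J)\|$ are both at most $n\kappa\theta^m$. Hence, by (7),
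$$e(J')\le(2+\sqrt n)2^{-n/2}e(J)+2n\kappa\theta^m\le\tfrac\theta2\,e(J)+2n\kappa\theta^m .$$

Starting from $e(J_0)\le2\kappa$, we obtain nested cells with $e(J_m)\le4n\kappa\theta^{m-1}$. Let $s$ be their common point. If $\kappa$ was chosen small enough, then for all $m$ and all $I\subseteq J_m$,
$$|y_I(s)|\le(1+\sqrt n)\,e(J_m)+n\kappa\theta^m<c\,\theta^m/18 .$$
With (8), this gives
$$\langle p_I,(1,s,y(s))\rangle>c\,(n+2-s_1-\varphi(s))>0\qquad\text{for all }I.$$
Along $I=J_m$ the left side tends to the middle term. So the infimum is positive and is not attained. By Step 2, $\gamma(\mu)$ has no nearest point for $\mu=\Psi^{-1}(s)$.

Finally, $\langle p_I,\partial_1\gamma_0\rangle\le-c$ for all $I$, so we may assume $\langle p_I,\partial_1\gamma\rangle\le-c/2$. Then $d(\gamma(\mu'))<\varepsilon$ when $\mu'$ is obtained from $\mu$ by a small increase of the first coordinate. Thus $S_i^{\varepsilon2}(\mu')=\{x_0\}$, while $S_i^{\varepsilon2}(\mu)=\emptyset$. ∎

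In view of Lau's theorem, one might expect uniform smoothness to be superfluous in (H2). It is not, even for continuous perturbations.

**Theorem 4.2** *There are an equivalent uniformly convex and Fréchet smooth norm on a separable Hilbert space $Y$, an ordering set $C$, a cube $Q\subseteq\mathbb R^n$ and an affine $\gamma_0:Q\to Y$ with the following property. Every continuous $\gamma$ uniformly close to $\gamma_0$ has a value in $A_1^1\setminus A_2^1$. In particular, the test problem of every such $\gamma$ is not regular.*

The norm will have almost sharp vertices, as in Schachermayer's property α [13]. Step 2 uses Assouad's device [2] of separating scales by residue classes.

*Proof* Write $|\cdot|$ for Hilbert norms and $|\cdot|_\infty$ for maximum norms. Choose $p_j\in\mathrm{span}\{e_i:i<j\}\subseteq l^2$, $j\ge1$, so that every point of $l^2$ is the limit of a subsequence. For $k\ge0$ put $\tau_k=2^{2-k}$ and
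$$D_{jk}=\{h\in l^2:\ \tau_k/2\le h_j\le\tau_k,\ |h-p_j|\le9\tau_k\}.$$

*Step 1: one scale.* Let $m=1600$ and fix $k$. We construct a map $\psi_k$ from $l^2$ to the $m\times m$ matrices such that $|\psi_k|_\infty\le1$ and
$$|\psi_k(h)-\psi_k(h')|_\infty\le16m|h-h'|/\tau_k, \tag{9}$$
$$|\psi_k(h)-\psi_k(p_j)|_\infty\ge1/m\qquad(h\in D_{jk}). \tag{10}$$

Put $b_j(h)=(1-4\,\mathrm{dist}(h,D_{jk})/\tau_k)_+$. If $b_j(h)>0$, then $h_j>\tau_k/4$ and $|h-p_j|<10\tau_k$. Apply the second inequality to the least such $j$, and recall that $(p_j)_i=0$ for $i\ge j$. It follows that at most $m$ of the numbers $b_j(h)$ are nonzero. Also $b_i(p_j)=0$ for $i\ge j$.

Suppose signs $\epsilon(j,q,l)=\pm1$ are given. For a set $S=\{j_1<\dots<j_q\}$, let $V(S)$ be the matrix with entries $\epsilon(j_l,q,l)$ in the positions $(q,l)$, $l\le q$, and zeros elsewhere. Let $V(\emptyset)=0$. Define
$$\psi_k(h)=\int_0^1V(\{j:b_j(h)>t\})\,dt .$$
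The value $\psi_k(p_j)$ involves only signs with first index less than $j$. So we can define the signs recursively: $\epsilon(j,q,l)=-1$ if the $(q,l)$ entry of $\psi_k(p_j)$ is nonnegative, and $+1$ otherwise.

The integrands for $h$ and $h'$ differ on a set of measure at most $\sum_j|b_j(h)-b_j(h')|\le8m|h-h'|/\tau_k$. This gives (9).

If $h\in D_{jk}$, the sets $\{i:b_i(h)>t\}$, $0<t<1$, are nested and all contain $j$. One of them occurs for a set of $t$ of measure at least $1/m$. Let $q$ be its size and $l$ the position of $j$ in it. No other set in the chain has size $q$. So the $(q,l)$ entry of $\psi_k(h)$ has sign $\epsilon(j,q,l)$ and modulus at least $1/m$. This gives (10).

*Step 2: all scales.* Choose an integer $\nu$ with $(144m+2)\sum_{i\ge1}2^{-i\nu/2}\le1/(2m)$. Put $n=\nu m^2$, and define a bounded continuous map $\Phi=(\Phi_0,\dots,\Phi_{\nu-1}):l^2\to\mathbb R^n$ by
$$\Phi_a=40m\sum_{k\equiv a\ (\mathrm{mod}\ \nu)}\tau_k^{1/2}\psi_k .$$

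Let $h\in D_{jk}$ and $a\equiv k$, and consider the terms of $(\Phi_a(h)-\Phi_a(p_j))/(40m)$ in the maximum norm.

- The term of index $k$ is at least $\tau_k^{1/2}/m$, by (10).
- The term of index $k-i\nu$ is at most $144m\,\tau_k^{1/2}2^{-i\nu/2}$, by (9).
- The term of index $k+i\nu$ is at most $2\tau_k^{1/2}2^{-i\nu/2}$.

Hence $|\Phi(h)-\Phi(p_j)|\ge20\tau_k^{1/2}\ge10\tau_k$. Consequently
$$0<h_j\le4,\quad|h-p_j-h_je_j|\le8h_j\quad\Longrightarrow\quad|\Phi(h)-\Phi(p_j)|\ge8h_j. \tag{11}$$

*Step 3: the norm.* Let $Y=\mathbb R^n\oplus l^2$. Write $x_j=\langle x,e_j\rangle$ and $x^{(j)}=x-x_je_j$. Put $\delta_j=2^{-j-2}$ and
$$n_0(x)=\tfrac12|x|,\qquad n_j(x)=|x_j|+\tfrac14\big(|x^{(j)}|^2+\delta_j^2x_j^2\big)^{1/2}\quad(j\ge1),$$
$$U(x)=\sum_{j\ge0}\delta_j^{-2}\big(n_j(x)-1+\delta_j\big)_+^2 .$$
The function $U$ is even, convex and zero near the origin. On $\{|x|<3\}$ the sum is locally finite. There each term is $C^1$, because the term of index $j\ge1$ vanishes near points with $x_j=0$.

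The set $\{U\le1\}$ lies in $\{|x|\le2\}$, so its gauge $\|\cdot\|_0$ is an equivalent norm. By the implicit function theorem it is $C^1$ off the origin. Moreover $\|\cdot\|_0\ge n_j$ for all $j$, and $\|e_j\|_0=1+\delta_j/4$.

Put $\|x\|=\frac12(\|x\|_0+|x|)$. This norm is Fréchet smooth. It is uniformly convex, being the average of a Hilbert norm and an equivalent norm. It satisfies
$$\|x\|\ge|x_j|+\tfrac18|x^{(j)}|\quad\text{for all } j,\qquad\|e_j\|\to1. \tag{12}$$

*Step 4: the ordering set.* Let $a_j=(\Phi(p_j),\,p_j+(1+1/j)e_j)$. By (12), these points have mutual distances greater than 1. Let $A$ be the union of the closed balls with centers $a_j$ and radii $1/(4j)$, and take $C$ from Remark 1.1(c).

Let $x=(\Phi(h),h)$. We claim that $\|x-a_j\|\ge1+1/j$ for every $j$. If $h_j\le0$ or $h_j\ge4$, the $j$-th coordinate alone shows this. If $0<h_j<4$, then (11) gives $|(x-a_j)^{(j)}|\ge8h_j$, and the claim follows from (12).

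So every point of $A$ is at distance greater than 1 from $x$. Along a subsequence with $p_j\to h$, we have $\|x-a_j\|\to1$. Therefore the graph of $\Phi$ lies in $A_1^1\setminus A_2^1$.

Let $|\Phi|_\infty\le R$, $Q=[-R-1,R+1]^n$ and $\gamma_0(s)=(s,0)$. If $\gamma=(u,h)$ is continuous and $|u(s)-s|_\infty\le1$, then $s\mapsto s-u(s)+\Phi(h(s))$ maps $Q$ into itself. At a fixed point, which exists by Brouwer's theorem, $\gamma(s)$ lies on the graph of $\Phi$. ∎

**Remark 4.1** The dimensions in both theorems are large, and we do not know their least possible values. Theorem 4.2 concerns single-valued objectives. It does not decide whether the compact-valued case of Theorem 3.1(i) extends to all reflexive Kadec–Klee spaces.

## 5. APPLICATIONS

### 5.1. Upper semicontinuity for type 2

Let $E(\lambda)=\{x:x\in\mathrm{cl}K(x,\lambda)\}$.

**Corollary 5.1** *In either setting of Theorem 3.1, a generic objective has the following property. Suppose that $K$ is lower semicontinuous in $X\times\{\lambda_0\}$, that $E$ is upper semicontinuous, and that $E(\lambda_0)$ is compact. Then, for every $\varepsilon\ge0$ and $\mu_0\in M$, the map $S_i^{\varepsilon2}$ is upper semicontinuous and closed at $(\lambda_0,\mu_0,\eta_0)$ in each of these cases:*

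(i) *$i=1,2,4,5$, and $G$ is upper semicontinuous with compact values in $X\times\{\eta_0\}$;*

(ii) *$i=3,6$, and $G$ is lower semicontinuous in $X\times\{\eta_0\}$.*

*Proof* For continuous compact-valued $F$, these assertions hold for $S_i^{\varepsilon1}$ by [1, Theorems 3.1 and 3.3]. Now apply Theorem 3.1 above. ∎

By Theorem 4.1, this corollary fails for the $C^{1,\alpha}$ topology.

### 5.2. The set of points having nearest points

Connectedness in best approximation was studied by Konyagin [8], and we claim no priority for connectedness alone. Our method applies in all dimensions.

**Corollary 5.2** *Let $A$ be a nonempty closed proper subset of $Y$ satisfying* (H1) *or* (H2), *and let $V\subseteq Y$ be nonempty, open and convex. The set of points of $V$ having a nearest point in $A$ is path connected, and all its homotopy groups are trivial.*

*Proof* The set is nonempty by Corollary 2.1, Lemma 2.2 and Baire's theorem. Let $g$ map the boundary of a closed Euclidean ball $P$ continuously into it. Extend $g$ to a continuous map $P\to V$, and consider the complete metric space of continuous maps $P\to Y$ that agree with $g$ on $\partial P$.

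For compact $P'\subseteq\mathrm{int}P$, the maps $g'$ with $g'(P')\cap Z_{1/m}=\emptyset$ form an open set. This set is dense: replace $g'$ by $g'+\chi\,(h\circ g'-g')$, where $h$ comes from Corollary 2.1 and $\chi:P\to[0,1]$ is continuous, equal to 1 on $P'$ and to 0 on $\partial P$.

By Baire's theorem, some map close to $g$ takes its values in $V$ and sends $\mathrm{int}P$ into $Y\setminus Z$. By Lemma 2.2, it is the required extension. ∎
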